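\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\YY}{\mathcal Y}
\newcommand{\Ex}{\mathbb E\,}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Map}{\mathrm{Map}}
\newcommand{\mpc}{\mbox{\rm MAX-PROD-CSP}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\begin{center}
{\Large\bf Maximum Products with Mixed Signs:\\[2pt]
A Dichotomy for Rational-Weighted Constraints\\[2pt] on Every Finite Domain}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
We classify the problem of maximizing a product of constraints whose weights may be positive, zero, or negative. For every finite domain and every finite set of rational-valued constraints, the problem is either solvable exactly in polynomial time or NP-hard to approximate within a factor of $2$. Constraints may be repeated, and no unary constraints are assumed to be available.

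Negative weights add a global parity condition to a valued constraint satisfaction problem, so the dichotomy for valued constraints does not apply. Our main tool concerns valued languages with an idempotent cyclic fractional polymorphism, which is the known criterion for tractability in the presence of constants. For these languages, some optimum under the parity condition is an unconstrained optimum after boundedly many variables have been pinned. The same argument shows that every finite language of this kind stays tractable under a fixed number of congruences modulo a fixed prime power.

\medskip\noindent
{\bf keywords:} constraint satisfaction problem, multiplicative measure, mixed signs, dichotomy, fractional polymorphism, congruence constraint
\end{quote}

\section{Maximization by Signed Multiplicative Measure}

Creignou \cite{Cre95} and Khanna, Sudan, Trevisan, and Williamson \cite{KSTW01} classified the Boolean constraint satisfaction problems (CSPs) whose goal is to maximize a sum of constraints. Yamakami \cite{Yam11} proposed to maximize their \emph{product}, and asked how this measure changes the classification. He treated nonnegative weights on the Boolean domain, with all unary constraints given for free.

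For exact optimization with nonnegative weights, logarithms turn the product back into a sum. The result is a \emph{valued CSP}, in which a sum of costs, possibly infinite, is minimized.\footnote{This translation shows that the classification in \cite{Yam11} needs amendment. Its middle class consists of minimum-cut problems. The constraint $2^{xyz}$, placed there in the hard class, has a submodular cost and is tractable as well. We use no result of \cite{Yam11}.} Valued CSPs with rational costs were classified on the Boolean domain by Cohen, Cooper, Jeavons, and Krokhin \cite{CCJK06}, and for finite costs by Thapper and \v{Z}ivn\'y \cite{TZ16}. The general case follows from the work of Kozik and Ochremiak \cite{KO15}, of Kolmogorov, Krokhin, and Rol\'{\i}nek \cite{KKR17}, and of Bulatov \cite{Bul17} and Zhuk \cite{Zhu20}.

Logarithms do not account for \emph{signs}. A product is positive only if the number of its negative factors is even, and this condition involves all constraints at once. For counting CSPs, mixed signs required a classification of their own \cite{BDGJR09}. Here we give the classification for optimization. Let $D$ be a finite set, and let $\FF$ be a finite set of \emph{constraints} $f:D^r\to\mathbb Q$.

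\medskip
$\mpc(\FF)$:
\begin{itemize}\itemsep0pt
\item {\sc Instance:} a list of pairs $\langle f,(v_1,\dots,v_r)\rangle$, with $f\in\FF$ and variables from a set $V$. Pairs and variables may be repeated.
\item {\sc Solution:} an assignment $z\in D^V$.
\item {\sc Measure:} the product of the values $f(z_{v_1},\dots,z_{v_r})$.
\end{itemize}

An operation $c:A^m\to A$ with $m\ge2$ is \emph{idempotent} if $c(a,\dots,a)=a$. It is \emph{cyclic} if rotating its arguments does not change its value. An \emph{idempotent cyclic fractional polymorphism} of a set of costs $\Phi:A^r\to\mathbb R\cup\{\infty\}$ is a probability distribution $\omega$ on such operations for which every $\Phi$ in the set satisfies
\begin{equation}\label{eq:convex}
\mathbb E_{c\sim\omega}\,\Phi\bigl(c(z^1,\dots,z^m)\bigr)\le\frac1m\sum_{i=1}^m\Phi(z^i)
\qquad(z^1,\dots,z^m\in A^r).
\end{equation}
Here $c$ acts coordinatewise. We call a nonempty set $A\subseteq D$ \emph{tame for} $\FF$ if the costs $-\log|f|$ with $f\in\FF$, restricted to $A$, have such an $\omega$. Let $\FF^-$ consist of the functions $1/g$, where $g$ is nowhere zero and arises from a member of $\FF$ by identifying some (possibly no) variables.

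\begin{theorem}\label{thm:main}
Let $\FF$ be a finite set of rational-valued constraints on a finite domain. Suppose that
\begin{enumerate}\itemsep0pt
\item[(i)] every instance with positive optimum has an optimal solution whose values lie in a set tame for $\FF$; and
\item[(ii)] every instance with negative optimum has an optimal solution whose values lie in a set tame for $\FF^-$.
\end{enumerate}
Then $\mpc(\FF)$ is solvable exactly in polynomial time. Otherwise it is NP-hard under Turing reductions, even to approximate within a factor of $2$.
\end{theorem}

Both conditions need only be imposed on instances with at most $|D|$ variables, because variables that agree in an optimal solution can be merged. If $\FF$ contains the indicator function of each element of $D$, then (i) says just that $D$ is tame. In that case the signs have no effect on the complexity of finding the largest positive product. The reason is a general fact about valued CSPs.

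\begin{theorem}\label{thm:cong}
Fix a prime power $q$, integers $r$ and $t$, and a finite set $\Gamma$ of $(\mathbb Q\cup\{\infty\})$-valued costs on a finite domain. Assume that $\Gamma$ has an idempotent cyclic fractional polymorphism. Then a sum of costs from $\Gamma$ can be minimized in polynomial time subject to $t$ congruences modulo $q$, where the left side of each congruence is a given sum of integer-valued functions of at most $r$ variables.
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, the assumption on $\Gamma$ holds exactly when its valued CSP with pinned variables is tractable \cite{KO15,KKR17,Bul17,Zhu20}.

Earlier results of this kind concern particular languages or have no costs. Gr\"otschel, Lov\'asz, and Schrijver \cite{GLS81} and Goemans and Ramakrishnan \cite{GoR95} minimized submodular set functions under a parity condition. N\"agele, Sudakov, and Zenklusen \cite{NSZ19} extended this to prime-power moduli. These works allow a value oracle, which we do not. Brakensiek, Gopi, and Guruswami \cite{BGG19} studied Boolean satisfiability under congruences. They showed that, under the Exponential Time Hypothesis, Horn satisfiability with a congruence modulo any other integer $q>1$ has no polynomial-time algorithm. So the restriction to prime powers is needed. Recently, Rafiey, Soleymani, and Jaillet \cite{RSJ26} classified the problem of deciding whether a bounded-degree polynomial over $\mathbb Q$ vanishes on all solutions of a CSP. Our tame sets are valued analogues of their Taylor subdomains. Signed products require both costs and characteristic $2$.

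Our central result is Proposition~\ref{prop:pin}: an optimum subject to a bounded-degree inequation can be found among the unconstrained optima with boundedly many pinned variables. For submodular functions, this strategy goes back to \cite{GoR95,NSZ19}, where one intersects better solutions and applies inclusion--exclusion. A general language offers no intersection. We construct a random substitute for it, and use the Graham--Rothschild theorem to replace the randomness by boundedly many choices. The resulting bound on the number of pins is very large.

\section{Formal Definitions and Basic Properties}

\subsection{Algebras and Convex Functions}

Fix a finite set $A$ and a distribution $\omega$ on idempotent cyclic operations $A^m\to A$. A \emph{term} is an operation composed from projections and members of the support of $\omega$. An \emph{algebra} is a nonempty subset of a finite power $A^V$ that is closed under terms. We write $\pr_J$ for projection onto the coordinates $J$.

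A function $\Phi:B\to\mathbb R\cup\{\infty\}$ on an algebra is \emph{convex} if it satisfies \eqref{eq:convex} on $B$. The real-valued convex functions form a polyhedral cone $\KK(B)$. Convexity is preserved by sums, by nonnegative multiples (with $0\cdot\infty=\infty$), by composition with a homomorphism, and by minimization over the fibres of a homomorphism. The sets $\dom\Phi=\{\Phi<\infty\}$ and $\argmin\Phi$ are algebras when nonempty. By idempotence, so are singletons. For a finite measure $\mu$ we write $\Phi(\mu)=\sum_z\mu(z)\Phi(z)$.

By \emph{minimax} we mean the following form of linear programming duality. Let $b$ be linear on a convex cone of functions on a finite set. If $\min\Phi\le b(\Phi)$ for each $\Phi$ in the cone, then a single distribution $\mu$ satisfies $\Phi(\mu)\le b(\Phi)$ for all of them.

We use four published theorems. A surjection $[N]\to[n]$ is \emph{rigid} if the values $1,\dots,n$ first occur in that order.
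\begin{enumerate}\itemsep0pt
\item[(T1)] There is a cyclic term of every prime arity greater than $|A|$ \cite{BK12}.
\item[(T2)] A finite set of relations preserved by an idempotent cyclic operation has a polynomial-time CSP \cite{Bul17,Zhu20}.
\item[(T3)] Let a finite set of relations on $A$ contain all singletons. If, for some prime $m>|A|$, it is preserved by no $m$-ary cyclic operation, then its CSP is NP-complete \cite{BJK05,BK12}.
\item[(T4)] Given $j\le n$ and a number of colours, there is $N$ with the following property. For every colouring of the rigid surjections $[N]\to[j]$, there is a rigid $\sigma:[N]\to[n]$ such that all $s\circ\sigma$, with $s:[n]\to[j]$ rigid, have one colour \cite{GrR71}.
\end{enumerate}

\subsection{Loops and Rounding}

For rational costs, Lemma~\ref{lem:round} is the main technical theorem of \cite{KKR17}, where closed walks are also used. Our costs are logarithms, so we give a short proof that is valid over the reals.

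\begin{lemma}\label{lem:loop}
Let $\varphi$ be convex on $B^2$, and let $a_0,\dots,a_\ell=a_0$ be elements of $B$ with $\varphi(a_0,a_0)<\infty$. Then $\min_b\varphi(b,b)\le\frac1\ell\sum_{i<\ell}\varphi(a_i,a_{i+1})$.
\end{lemma}

\begin{proof}
For a large prime $n$, consider $\sum_{i\in\mathbb Z_n}\varphi(z_i,z_{i+1})$. Applying a term from (T1) to the rotations of a minimizer gives a constant minimizer. Compare it with the assignment that repeats the given walk and then stays at $a_0$ for fewer than $\ell$ steps. Divide by $n$ and let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $F(z)=\sum_jF_j(z_{v_{j1}},\dots,z_{v_{jr_j}})$ with every $F_j$ convex. Let $\nu_v$ be distributions on $A$, and let $\mu_j$ be a distribution on $\dom F_j$ whose $i$th marginal is $\nu_{v_{ji}}$. If each $\nu_v$ is supported in $\pr_v\dom F$, then $\min F\le\sum_jF_j(\mu_j)$.
\end{lemma}

\begin{proof}
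We first prove a claim. \emph{Let $B\subseteq A$ be an algebra. Let $\Phi$ be convex on $B^n$, finite on constant tuples, and invariant under a transitive group of coordinate permutations. Then $\Phi$ has a constant minimizer.}

Shrink $B$ as far as possible without changing $\min\Phi$. Let $u\in\KK(B)$. The points of $\argmin\Phi$ that minimize $\sum_iu(z_i)$ form an invariant algebra. By the choice of $B$, it projects onto $B$ in each coordinate. Applying \eqref{eq:convex} to its members shows that $u$ always satisfies \eqref{eq:convex} with equality. Thus $\KK(B)$ is a vector space.

Call a distribution $\pi$ on $B^n$ \emph{balanced} if, for each $u\in\KK(B)$, the mean of $u(z_i)$ does not depend on $i$. The uniform distribution on the orbit of a minimizer is balanced. It therefore suffices to prove that
\[
\gamma:=\min_b\Phi(b,\dots,b)\le\Phi(\pi)
\]
for every balanced $\pi$ and every convex $\Phi$ that is finite on constant tuples. We use induction on $n$; the case $n=1$ is trivial.

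Let $n=2$, and let $\pi$ minimize $\Phi$ among balanced distributions. By duality, $\pi$ is supported in $\argmin\Phi'$ for some $\Phi'(a,b)=\Phi(a,b)+u(a)-u(b)$ with $u\in\KK(B)$. Choose a convex $\Phi''$, finite on the diagonal, such that $\argmin\Phi''$ is minimal subject to lying in $\argmin\Phi'$ and containing the support of $\pi$. Put $w(a)=\min_b\Phi''(a,b)$. Under $\pi$ we surely have $w(a)=\min w$, and hence, by balance, $w(b)=\min w$. Comparing with $\Phi''(a,b)+w(b)$, minimality gives $w(b)=\min w$ throughout $\argmin\Phi''$. So each edge of this relation is followed by another, and there is a closed walk. Lemma~\ref{lem:loop} gives $(b,b)\in\argmin\Phi'$, and then $\Phi(b,b)=\Phi'(\pi)=\Phi(\pi)$.

For $n>2$, induction and duality give $u_2,\dots,u_n\in\KK(B)$, with sum zero, such that $\Phi(z_2,z_2,z_3,\dots,z_n)+\sum_{i\ge2}u_i(z_i)\ge\gamma$. Apply the case $n=2$ to $\min_{z_3,\dots,z_n}\bigl(\Phi(z)+\sum_{i\ge2}u_i(z_i)\bigr)$. This proves the claim.

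The conditions on the $\mu_j$ and $\nu_v$ define a rational polytope, so we may assume that all probabilities have a common denominator $n$. Take a variable $g(v,s)\in\pr_v\dom F$ for each $v$ and each word $s\in A^n$ with letter frequencies $\nu_v$. Consider the $n\times r_j$ matrices whose rows have frequencies $\mu_j$, and denote their columns by $s_1,\dots,s_{r_j}$. Let $\tilde F(g)$ be the sum over $j$ of the average of $F_j(g(v_{j1},s_1),\dots,g(v_{jr_j},s_{r_j}))$ over these matrices.

Letting $g(v,s)$ be the first letter of $s$ gives $\tilde F(g)=\sum_jF_j(\mu_j)$. The symmetric group on $[n]$ preserves $\tilde F$ and is transitive on the words belonging to each $v$. For one $v$ after another, minimize out the other variables and use the claim to require that $g(v,\cdot)$ be constant. Constants have finite cost because they extend to members of $\dom F$. At the end $\tilde F$ has become $F$, and its minimum has not changed.
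\end{proof}

\subsection{Improving Maps}

Markov chains of operations are a familiar tool for valued CSPs \cite{TZ16,KTZ15}. We need a version in which solutions may be used as parameters.

For a distribution $\mu$ on an algebra $B$ and $a\in B$, write $\mu\preceq a$ if $\Phi(\mu)\le\Phi(a)$ for all $\Phi\in\KK(B)$. Write $a\equiv b$ if $\Phi(a)=\Phi(b)$ for all these $\Phi$. Let $Z_B(a)$ be the least set of the form $\argmin\Phi$, with $\Phi\in\KK(B)$, that contains $a$.

Let $\Map(B)$ be the algebra of maps $B\to B$ generated by the identity and the constant maps. Its members act coordinatewise. A random member is \emph{improving} if its law is $\preceq\mathrm{id}$ in $\Map(B)$. Likewise, a random term $t(z_0;z_1,\dots,z_r)$ is \emph{improving} if its law is $\preceq z_0$ in the algebra of $(r+1)$-ary terms. A \emph{sample} is an outcome of positive probability. We record three facts.
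\begin{enumerate}
\item[(a)] Homomorphisms preserve $\preceq$. Conversely, if $h:B'\to B$ is a surjective homomorphism and $\mu\preceq h(a')$, then $\mu$ is the image of some $\mu'\preceq a'$. To see this, minimize a given $\Phi\in\KK(B')$ over the fibres of $h$, and apply minimax.
\item[(b)] $Z_B(a)$ is the set of points to which some improving map sends $a$ with positive probability. Clearly no other point is reached. Conversely, if $\Phi\in\KK(B)$ is at least $\Phi(a)$ on $Z_B(a)$, then it is constant there, by minimality. Duality for polyhedral cones gives $\mu\preceq a$ with support $Z_B(a)$. Now apply (a) to evaluation at $a$.
\item[(c)] Improving maps are closed under mixtures, limits, and composition. The next map may be chosen adaptively, and the composition may stop at any almost surely finite time. Indeed, $L\mapsto LL'$ is a homomorphism, so a convex function of the running composition is a supermartingale. The same holds for terms under substitution into $z_0$.
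\end{enumerate}

Call $a$ \emph{recurrent} if all points of $Z_B(a)$ are equivalent to $a$. We then call $Z_B(a)$ a \emph{recurrent class}. A superharmonic function is constant on a closed irreducible class of a finite Markov chain. Hence iterating an improving map of largest support eventually sends every point to a recurrent one.

\begin{lemma}\label{lem:collapse}
Let $E\subseteq B$ be an algebra of points that are equivalent in $B$, and let $x\in E$. Suppose that every improving map that surely sends some point of $E$ into $E$ surely sends all of $E$ into $E$. Then some improving map surely sends $E$ to $x$.
\end{lemma}

\begin{proof}
By (c), it is enough to send two given points $z,z'\in E$ to $x$. By (a), some improving $g$ surely sends $z$ to $z'$. For independent copies, $g_1\cdots g_jz'$ has the law of $g_1\cdots g_{j+1}z$. A limit of averages over $j$ is therefore an improving map $h$ for which $hz$ and $hz'$ have the same law, supported in $E$.

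For $\Psi\in\KK(\Map(B))$, put $\varphi(a,b)=\min\{\Psi(L):Lz=a,\ Lz'=b\}$. Constant maps show that $\varphi$ is finite on the diagonal. The law of $(hz,hz')$ decomposes into closed walks, so Lemma~\ref{lem:loop} gives $a\in E$ with $\varphi(a,a)\le\Ex\Psi(h)\le\Psi(\mathrm{id})$. Since $a\equiv x$, we have $\varphi(x,x)=\varphi(a,a)$. Apply minimax.
\end{proof}

Products of random maps will denote compositions of independent copies. Let $X^\infty$ be the limit of the laws $\frac1n\sum_{i=1}^nX^i$. Given random coordinatewise self-maps $P_0,\dots,P_N$ of a finite set of tuples, put
\[
W_0=P_0^\infty,\qquad W_j=(W_{j-1}P_jW_{j-1})^\infty .
\]
We call $W_N$ their \emph{limit word}. Each of its samples is a composition of samples of the $P_i$ in which every index $i$ occurs.

\begin{lemma}\label{lem:word}
For $i\le j$ we have $W_jW_i=W_iW_j=W_j$. If $P_j$ has the same transition matrix as an earlier $P_i$ on one coordinate (or on whole tuples), then $W_j$ and $W_{j-1}$ have the same matrix there. Thus the matrix of $W_N$ depends only on the list of distinct matrices of the $P_i$, in order of first appearance.
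\end{lemma}

\begin{proof}
We have $XX^\infty=X^\infty X=X^\infty X^\infty=X^\infty$. This gives the first assertion and $W_iP_iW_i=W_i$. Hence $W_{j-1}P_iW_{j-1}=W_{j-1}$ for $i<j$, which gives the rest.
\end{proof}

\section{Proof of the Main Theorem}

\subsection{First Step: Three Propositions}

A function from $A^V$ to a field has \emph{degree at most $d$} if it is a sum of functions of at most $d$ coordinates each. In algorithms it is given as such a sum.

\begin{proposition}\label{prop:hard}
If (i) or (ii) of Theorem~\ref{thm:main} fails, then approximating $\mpc(\FF)$ within a factor of $2$ is NP-hard.
\end{proposition}

\begin{proposition}\label{prop:span}
Fix $d$ and a finite field. Let $O\subseteq A^V$ be an algebra. Suppose that an oracle finds a pair $(y,y')\in O^2$ obeying any given pins and equalities $y_v=y'_v$, or reports that there is none. Then, given $p$ of degree at most $d$, we can find in polynomial time a point of $O$ at which $p\ne0$, if one exists.
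\end{proposition}

\begin{proposition}\label{prop:pin}
There is a number $k$, depending only on $d$ and $|A|$, with the following property. Let $R\subseteq A^V$ be an algebra and let $F\in\KK(R)$. Let $p$ have degree at most $d$ over any field, and let $p$ be nonzero somewhere on $R$. Then there are a minimizer $x$ of $F$ on $\{z\in R:p(z)\ne0\}$ and a set $I\subseteq V$ with $|I|\le k$ such that $x$ minimizes $F$ on
\[
R_I=\{z\in R:z_v=x_v\text{ for all }v\in I\}.
\]
\end{proposition}

We derive both theorems before proving these propositions.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:cong}]
Let $F$ be a sum of costs from a fixed finite set of convex functions, with pins allowed. By (T2) we can compute all sets $\pr_v\dom F$. By Lemma~\ref{lem:round}, $\min F$ is the value of the linear program in the variables $\mu_j,\nu_v$. If the costs are logarithms of rationals and there are $N$ terms, distinct values of $F$ differ by at least $2^{-O(N)}$. So polynomially many bits of the costs suffice to compare minima. Pinning one variable at a time produces a minimizer.

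To minimize $F$ subject to $p\ne0$, try every way of pinning at most $k$ variables. Apply Proposition~\ref{prop:span} to the set $O$ of minimizers of each feasible pinned instance. Its oracle is implemented by minimizing the sum of two copies of that instance, with the required pins and identifications. By Proposition~\ref{prop:pin}, applied to $R=\dom F$, the best point found is optimal.

For Theorem~\ref{thm:cong}, let $q=\ell^e$ with $\ell$ prime. Each congruence can be written as $q\mid n(z)$, where $n(z)$ is a sum of $\{0,1\}$-valued functions of bounded arity. By Lucas' theorem, this holds exactly when $\binom{n(z)}{\ell^i}\equiv0\pmod\ell$ for all $i<e$. These binomial coefficients are elementary symmetric polynomials in the summands. Take for $p$ the product, over all congruences and all $i<e$, of $1-\binom{n(z)}{\ell^i}^{\ell-1}$ in $GF(\ell)$.

For Theorem~\ref{thm:main}, assume (i) and (ii), and return the best of the following candidates.
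\begin{itemize}\itemsep0pt
\item On each set tame for $\FF$, minimize $-\sum\log|f|$ subject to $1+\sum[f<0]\ne0$ in $GF(2)$.
\item If some constraint of the instance can be made zero, take an assignment that does so.
\item If none can, minimize $\sum\log|f|$ on each set tame for $\FF^-$.
\end{itemize}
These cover a positive, a zero, and a negative optimum, respectively. The hardness statement is Proposition~\ref{prop:hard}.
\end{proof}

\subsection{Second Step: Hardness and Linear Spans}

The last two paragraphs of the next proof follow the approach of \cite{KO15}.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let the instance $H_0$ violate (i) or (ii), and let $\GG$ be $\FF$ or $\FF^-$ accordingly. A \emph{weighted instance} $Y$ is a sum of costs $-\log|g|$, $g\in\GG$, with nonnegative weights. We take the weights from the field generated by the logarithms of the primes. Each element of this field can be approximated in polynomial time.

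A \emph{frame} is a triple $(A,V_0,O)$ with $A\subseteq D$ and $\emptyset\ne O\subseteq A^{V_0}$, such that no member of $O$ has all its values in a set tame for $\GG$. Let $\val(Y)$ be the minimum of $Y$ over the $A$-valued assignments that extend a member of $O$. The frame is \emph{available} if, for each fixed finite set of weights, a $2$-approximation oracle lets us compute $\val(Y)$ to within $1$, or recognize that it is infinite, in polynomial time. Repeating the terms of $Y$ reduces the error to any fixed $\varepsilon>0$.

The optimal solutions of $H_0$ form an available frame with $A=D$. Indeed, let $Y$ have $N$ terms. For a large constant $C$, put $n=CN$ and let $K$ be an odd number close to $CnN$. Take $K$ copies of $H_0$ on the same variables. For each term of weight $w$, add $2\lceil nw\rceil+2$ copies of the constraint it comes from. If $\val(Y)<\infty$, then $-\log|\mathrm{opt}|$ in case (i), or $\log|\mathrm{opt}|$ in case (ii), equals $K\gamma+2n\,\val(Y)+O(N)$. Here $\gamma$ is the corresponding number for $H_0$. If $\val(Y)=\infty$, the optimum is nonpositive or is worse by a factor $2^{\Omega(K)}$.

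Available frames can be refined in two ways.
\begin{itemize}
\item The optimal solutions of a fixed $Y_1$ of finite value, on variables that include $V_0$, form an available frame. To evaluate $Y$ in it, add $CN$ copies of $Y_1$ to $Y$.
\item $O$ can be replaced by some singleton subset. Choose $Y_1$ so that the set $O'$ of restrictions of its optimal solutions to $V_0$ is minimal. Then $(A,V_0,O')$ is available. In this frame, every $Y$ of finite value attains its value over each $h\in O'$. Otherwise $Y$ plus a large multiple of $Y_1$, sharing only $V_0$, would give a smaller set than $O'$.
\end{itemize}

Choose an available frame $(A,V_0,\{h\})$ with $|A|$ least and, subject to this, with the image of $h$ largest. Suppose $a\in A$ is outside the image. Deleting $a$ from $A$ must change some $\val(Y)$, so every optimal solution of $Y$ uses $a$. The two refinements then enlarge the image, a contradiction. Hence $h$ is onto $A$, the set $A$ is not tame, and we can pin variables by identifying them with members of $V_0$.

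Fix a prime $m>|A|$. Consider the relations $\argmin Y$ on $A$, for feasible weighted instances $Y$ with pins. If no $m$-ary cyclic operation preserves all of them, then finitely many of them have an NP-complete CSP by (T3). Replace each constraint of such a CSP by its instance $Y$. The minimum of the sum equals the sum of the minima if the CSP is satisfiable, and exceeds it by at least a fixed amount otherwise. This proves hardness.

It remains to exclude a cyclic operation $c$ that preserves all these relations. Regard the table of an idempotent operation $t:A^m\to A$ as a set of variables, the diagonal ones being pinned. Take any nonnegative combination of all the expressions $-\log|g(t(z^1,\dots,z^m))|$, where $g\in\GG$ and every $g(z^i)\ne0$. Average it over the rotations of the arguments of $t$. Applying $c$ to the rotations of a minimizer gives a cyclic minimizer. Its original cost is at most the average cost of the $m$ projections. By minimax, $A$ is tame, a contradiction.
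\end{proof}

The next proof extends an operation multilinearly, as \cite{RSJ26} does over $\mathbb Q$. In positive characteristic, small projections do not determine the span. We therefore add the ``forks'' of Bulatov and Dalmau \cite{BD06}. The first case below is an instance of J\'onsson's argument \cite{Jon67}.

\begin{proof}[Proof of Proposition~\ref{prop:span}]
Replace coordinates by $d$-tuples of coordinates, and number these $1,\dots,n$. Let $M$ be the vector space with basis $A^d$. Then $O\subseteq M^n$, and $p$ is the restriction of a linear functional. Extend one operation $c$ from the support of $\omega$ multilinearly to $M$. An \emph{ideal} of a $c$-closed space is a subspace that contains every value of $c$ with an argument in that subspace.

For all $i,j\in[n]$ and $a,b,b'\in A^d$, ask the oracle for $y,y'\in O$ that agree before position $i$ and satisfy
\[
y_j=y'_j=a,\qquad (y_i,y'_i)=(b,b').
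\]
List all the answers. As long as $c$, applied to members of the list, produces a point outside their span, add that point. This takes polynomial time. The span $W$ of the list and the span $U$ of $O$ are both closed under $c$. We prove $W=U$, so that it suffices to evaluate $p$ on the list.

Suppose not. Project onto the shortest prefix $[j]$ on which $W$ and $U$ differ. They have the same projections onto single coordinates, so $j\ge2$. Let $N_U$ and $N_W$ be the sets of $j$th entries of those vectors of $U$ and $W$ that vanish before $j$. They are ideals of $\pr_jU$, and $N_W\subsetneq N_U$. Choose an ideal $N'$ maximal subject to $N_W\subseteq N'\subsetneq N_U$. Then $N=N_U/N'$ is a minimal ideal of $\bar M=\pr_jU/N'$.

For $u\in U$, choose $w\in W$ that agrees with $u$ before $j$, and put $\theta(u)=w_j+N'$. This defines a homomorphism of $U$ onto $\bar M$. The linear map $h(u)=\theta(u)-(u_j+N')$ has values in $N$. It vanishes on $W$ but not on $U$. Fix $z^0\in O$ with $h(z^0)\ne0$.

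\emph{Case 1: some value of $c$ on $\bar M$ with two arguments in $N$ is nonzero.} For $i<j$, let $K_i=\{u\in U:u_i=0\}$. The list contains a point $y$ that agrees with $z^0$ at $i$ and $j$. Then $\theta(z^0-y)=h(z^0)$, so $\theta(K_i)\supseteq N$. If the images of two ideals contain $N$, then by the case assumption the image of their intersection meets $N$ nontrivially, and so contains $N$. Hence $\theta(\bigcap_{i<j}K_i)\supseteq N$. But $\theta$ vanishes on this intersection.

\emph{Case 2: all such values are zero.} Put $a=z^0_j$ and $O_a=\{z\in O:z_j=a\}$. Let $\Lambda=c(\,\cdot\,,a,\dots,a)$, acting on $N$. On $O_a$, multilinearity and cyclicity give
\[
h(c(z^1,\dots,z^m))=\textstyle\sum_l\Lambda h(z^l).
\]
Idempotence then gives $h(z)=m\Lambda h(z)$. The map $h$ is not constant on $O_a$, because $O_a$ meets $W$. Let $i$ be least such that the first $i$ coordinates determine $h$ on $O_a$. Choose $z,z'\in O_a$ that agree before $i$ and have $h(z)\ne h(z')$. The list contains $y,y'\in O_a$ that agree before $i$ and have $(y_i,y'_i)=(z_i,z'_i)$. By cyclicity, $c(z',y,\dots,y)$ and $c(z,y',y,\dots,y)$ agree on $[i]$. Hence $\Lambda h(z')=\Lambda h(z)$, and so $h(z')=h(z)$, a contradiction.
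\end{proof}

\subsection{Third Step: Random Cubes}

The rest of the paper proves Proposition~\ref{prop:pin}. We first show how to remove randomness.

\begin{lemma}\label{lem:derand}
Let $\mu$ be a distribution on $A^U$ with at most $\kappa$ distinct one-coordinate marginals. Let $B$ be the algebra generated by its support. There is a set $X\subseteq B$, of size bounded in terms of $\kappa$ and $|A|$, such that $\min_X\Phi\le\Phi(\mu)$ for all $\Phi\in\KK(B)$.
\end{lemma}

\begin{proof}
List the support as $z^1,\dots,z^n$, and put $s_u=(z^1_u,\dots,z^n_u)$. The \emph{type} of a word is the list of its distinct letters in order of first appearance. Put two coordinates in one \emph{class} if they have the same marginal and their words have the same type. Let $X$ consist of the points of $B$ that are constant on every class. Its size is bounded as required.

Fix $\Phi$, and extend it by $\infty$ outside $B$. Let $\mu^*$ minimize $\Phi$ among the distributions on $B$ whose marginals are constant on each class. Put $h=\Phi(\mu^*)\le\Phi(\mu)$. By duality there are functions $\lambda_u$ on $A$, with sum zero over each class, such that
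\[
\Phi^*(z):=\Phi(z)+\textstyle\sum_u\lambda_u(z_u)\ge h\qquad(z\in B).
\]

For $N\ge n$, take a variable $g(\gamma,s)$ for each class $\gamma$ and each word $s\in A^N$ of the type of $\gamma$. For a rigid $\sigma:[N]\to[n]$, define $g[\sigma]\in A^U$ by $g[\sigma]_u=g(\gamma_u,s_u\circ\sigma)$, where $\gamma_u$ is the class of $u$. Apply Lemma~\ref{lem:round} to any nonnegative combination of all the costs $\Phi(g[\sigma])$, using $\mu^*$ for each of them. Its last hypothesis holds: a letter in the marginal of $\mu^*$ on $\gamma$ equals $t(s)$ for some term $t$, and the assignment $g(\gamma',s')=t(s')$ has finite cost. By minimax, there is a random $g$ with
\begin{equation}\label{eq:minors}
\Ex\Phi(g[\sigma])\le h\quad\text{for every rigid }\sigma .
\end{equation}

A rigid $\rho:[N']\to[N]$ turns an assignment $g$ of length $N'$ into its \emph{minor} $g(\gamma,s\circ\rho)$ of length $N$. Passing to a minor preserves \eqref{eq:minors}. Words of a given type are rigid surjections in another notation. So (T4), applied once for each class, says the following. Given $N$ and a number of colours, every colouring of the variables of a suitable length $N'$ has a minor on which the colour depends only on $\gamma$.

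First colour each variable by its law, rounded to precision $\varepsilon$, and let $\varepsilon\to0$. By compactness we obtain, for every $N$, a random $g$ satisfying \eqref{eq:minors} in which the law of $g(\gamma,s)$ depends only on $\gamma$. The $\lambda_u$ now cancel in expectation. Hence $\Phi^*(g[\sigma])=h$ surely, for every $\sigma$.

Finally, take one sample $g$ of suitably large length, and colour each variable by its value. We obtain $\sigma$ with $g[\sigma]\in X$. On $X$ we have $\Phi=\Phi^*$, so $\Phi(g[\sigma])=h$.
\end{proof}

A \emph{cube at $x$} in an algebra $R\subseteq A^V$ assigns a point $\chi(T)\in R$ to every subset $T$ of a finite set of \emph{directions}, with $\chi(\emptyset)=x$. A random cube is \emph{$k$-flat} if, for each $J\subseteq V$ with $|J|\le k$, there is a direction $i$ such that $\chi(T)$ and $\chi(T\cup\{i\})$ surely agree on $J$ for all $T$. Its \emph{width} is the number of distinct laws among the letters $\chi(T)_v$.

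\begin{lemma}\label{lem:cube}
For all $d$ and $\kappa$ there is $k$, depending also on $|A|$, with the following property. Let $F\in\KK(R)$. Let $p$ have degree at most $d$, with $p(x)\ne0$ and with $p=0$ wherever $F<F(x)$. Then there is no $k$-flat random cube at $x$ of width at most $\kappa$ in which every $T\ne\emptyset$ satisfies one of these conditions:
\begin{enumerate}\itemsep0pt
\item[1.] $\Ex F(\chi(T))<F(x)$;
\item[2.] $\Ex F(\chi(T))=F(x)$, and surely $F(\chi(T))\ne F(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose there is one, and fix a sample $\chi^1$. Remove a small amount of probability from $\chi^1$ and renormalize. The width becomes at most $\kappa|A|$. For each $T\ne\emptyset$, either $F(\chi^1(T))<F(x)$ or the new mean of $F(\chi(T))$ is below $F(x)$.

Apply Lemma~\ref{lem:derand}, and add $\chi^1$ to the resulting set $X$. The size of $X$ is at most some $C=C(\kappa,|A|)$. Its members are cubes at $x$ that satisfy the same flatness equalities. For each $T\ne\emptyset$, one of them has $F(\chi(T))<F(x)$. Thus
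\[
q(T)=\prod_{\chi\in X}p(\chi(T))
\]
is nonzero exactly when $T=\emptyset$. On the other hand, $q$ is a sum of terms that each read at most $dC$ coordinates of $V$. If $k\ge dC$, each such term ignores some direction. Then $\sum_T(-1)^{|T|}q(T)=0$, a contradiction.
\end{proof}

The width must be bounded independently of $k$. Lemma~\ref{lem:word} will provide this.

\subsection{Fourth Step: Isolating the Optimum}

From now on, \emph{bounded} means bounded in terms of $d$ and $|A|$. We prove Proposition~\ref{prop:pin} by induction on $\max_v|\pr_vR|$. If this maximum is $1$, there is nothing to prove.

Add to $F$ a small generic member of $\KK(R)$. Strict inequalities between values are preserved, so it suffices to treat the new $F$. We may thus assume that $F$ lies in the relative interior of $\KK(R)$, and that $F(z)=F(z')$ only if $z\equiv z'$. Let $x$ minimize $F$ subject to $p\ne0$.

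\begin{lemma}\label{lem:soft}
There is a bounded set $I$ for which $Q=R_I$ carries a random coordinatewise map $L:Q\to Q$, with boundedly many samples, and functions $u_v(z_v)\ge0$, such that the following hold.
\begin{enumerate}\itemsep0pt
\item[1.] The function $F-F(x)$ and all the $u_v$ belong to the cone
\[
\KK'=\{\Phi\in\KK(Q):\Phi(x)=0,\ \Ex\Phi(Lz)\le\Phi(z)\text{ for all }z\in Q\}.
\]
\item[2.] Call $z\in Q$ \emph{clean} if $u_v(z_v)=0$ implies $z_v=x_v$. Then every $Lz$ is surely clean.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The first pins.} Let $r=|A|$. For every algebra $B\subseteq A$, some improving map surely sends each letter to a recurrent one and is constant on each recurrent class, by Lemma~\ref{lem:collapse}. Say that such a map \emph{settles} $B$. This property survives composition with improving maps on either side. By (a) and (c), there is a single improving term $t(z_0;z_1,\dots,z_r)$ that settles $B$ whenever its parameters list all of $B$.

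We build a random cube whose directions are the sets $J\subseteq V$ with $|J|\le k_1$, in a fixed order. Put $P_0=t(\,\cdot\,;x,\dots,x)$. Direction $J$ contributes a block of steps $t(\,\cdot\,;z^1,\dots,z^r)$, one for each choice of $z^1,\dots,z^r\in R_J$. Such a step acts on a cube as written at the vertices $T\ni J$, and as $P_0$ at all other vertices, with the same sample of $t$. Let $\chi$ be the limit word of $P_0$ and all these steps, applied to the constant cube $x$.

This cube is $k_1$-flat. At most $|A|^r$ transition matrices occur, so by Lemma~\ref{lem:word} its width is bounded independently of $k_1$. Choose $k_1$ by Lemma~\ref{lem:cube}.

Let $K_J$ be the limit word of $P_0$ and block $J$ alone. If $J$ is the first member of $T$, Lemma~\ref{lem:word} gives
\[
\Ex F(\chi(T))\le\Ex F(K_Jx)\le F(x).
\]
Call $w$ \emph{full for $J$} if $\pr_wR_J=\pr_wR$. Block $J$ then settles $\pr_wR$. If $x_w$ is not recurrent in $\pr_wR$, it follows that surely $\chi(T)\not\equiv x$, and hence $F(\chi(T))\ne F(x)$.

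Lemma~\ref{lem:cube} therefore yields a direction $I_1$ with two properties. The letter $x_w$ is recurrent for every $w$ in the set $U$ of coordinates full for $I_1$. Moreover, $K=K_{I_1}$ satisfies $\Ex F(Kx)=F(x)$. Since $F$ is in the relative interior of $\KK(R)$, this implies
\begin{equation}\label{eq:tight}
\Ex\Phi(Kx)=\Phi(x)\quad\text{for all }\Phi\in\KK(R).
\end{equation}

\emph{The remaining pins.} The induction hypothesis applies to $R_{I_1\cup U}$. It gives a point $x'$ with $F(x')=F(x)$ and a bounded set $I_2$. Put $I=I_1\cup I_2$ and $Q=R_I$, and let
\[
G(z)=\min\{F(z'):z'\in R\text{ agrees with }z\text{ on }I\cup U\}.
\]
Then $G(x')=F(x')$. Since $x'\equiv x$, also $G(x)=F(x)$.

Let $y\in Z_R(x)\cap Q$. For $w\in U$, the letter $y_w$ lies in the recurrent class of $x_w$. Thus $Ky$ and $Kx$ agree on $I\cup U$, and \eqref{eq:tight} gives
\[
F(x)=\Ex G(Kx)\le\Ex F(Ky)\le F(y).
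\]
So $x$ belongs to the algebra $E$ of minimizers of $F$ on $Z_R(x)\cap Q$. All points of $E$ are equivalent in $R$.

Let $\GG$ be the set of improving maps of $R$ that surely fix $x_v$ for all $v\in I$. Let $\mathcal S$ be the monoid of their samples. Members of $\GG$ preserve $Z_R(x)\cap Q$, and hence $E$. An improving map that surely sends one point of $E$ into $E$ belongs to $\GG$. By Lemma~\ref{lem:collapse}, some $g_0\in\mathcal S$ sends $E$ to $x$.

\emph{Boundedly many samples.} For $w\in V$, put $B_w=\pr_{I\cup\{w\}}R$. Consider the improving maps of $B_w$ that surely fix $x_v$ for $v\in I$. Take the least size of the image of $\pr_wQ$ under any of their samples. By (c), one of these maps surely attains it. By (a), lift this map to an improving term with $|B_w|$ parameters, chosen to depend only on $B_w$ as a subset of $A^I\times A$. Substitute points of $R$ that project onto the points of $B_w$. This gives $P_w\in\GG$.

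Only boundedly many terms are used, so the $P_w$ have boundedly many transition matrices in total. The same holds for their limit word $W\in\GG$, formed with $P_0=\mathrm{id}$. Each sample $W'$ of $W$ has the least image on every $\pr_wQ$ among the members of $\mathcal S$. So, for $g\in\mathcal S$, the map $W'g$ permutes each of these images, and some power of it fixes $W'(Q)$ pointwise. For $z\in W'(Q)$, the set $\mathcal Sz$ is thus a closed irreducible class for a member of $\GG$ of largest support. In particular, $g_0z\equiv z$.

The random map $g_0W$ therefore sends $E$ to $x$, and satisfies $\Ex\Phi(g_0Wz)\le\Phi(z)$ for $z\in Q$ and $\Phi\in\KK(R)$. View a map as the tuple of its values on the pairs (coordinate, letter). Apply Lemma~\ref{lem:derand} to the law of $g_0W$ and the functions $L\mapsto\sum_{z\in Q}\Phi_z(Lz)$ with $\Phi_z\in\KK(R)$. By minimax we obtain a random map $L$ with the same two properties and boundedly many samples.

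The \emph{sort} of a coordinate $v$ consists of $x_v$, the set $\pr_vQ$, and the action of each sample on this set. There are boundedly many sorts, so the samples generate a bounded monoid on $Q$. Compose copies of $L$ until the composition $L'$ satisfies $L'L'=L'$ on $Q$; this happens almost surely. Rename the result $L$.

Choose $\Psi\in\KK(R)$ with $\argmin\Psi=Z_R(x)$. For large $C$, the function $F-F(x)+C(\Psi-\Psi(x))$ belongs to $\KK'$, is nonnegative on $Q$, and vanishes exactly on $E$. Let $u_v(a)$ be its minimum over the points of $Q$ with $z_v=a$. Because $L$ acts coordinatewise, such minimization keeps a nonnegative function in $\KK'$. The zeros of $u_v$ form $\pr_vE$, and $L$ sends them to $x_v$. Each sample of $L$ fixes its own image, so every $Lz$ is clean.
\end{proof}

\subsection{Fifth Step: Adding Better Solutions}

We now work in $Q$, with $F(x)=0$. Suppose that, for every $J$ with $|J|\le k_2$, some $z\in Q$ agrees with $x$ on $J$ and has $F(z)<0$. We shall reach a contradiction for a bounded $k_2$. This will prove Proposition~\ref{prop:pin}.

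Put $M=\sum_vu_v$, and define the \emph{support} of $z$ as $S(z)=\{v:u_v(z_v)>0\}$. Let $Q^S=\{z\in Q:S(z)\subseteq S\}$. If $M(z)=0$, then $Lz=x$ surely, so $\Phi(z)\ge0$ for all $\Phi\in\KK'$. Thus $\Phi+CM\ge0$ for large $C$, and the nonnegative members of $\KK'$ span the same space as $\KK'$.

Add to $F$ a small generic nonnegative member of $\KK'$. This does not change the set $\{F<0\}$. It ensures that, for all $z,z',v$,
\begin{equation}\label{eq:generic}
F(z)u_v(z'_v)=F(z')u_v(z_v)\quad\text{only if the same holds for every }\Phi\in\KK'.
\end{equation}

Call $z$ a \emph{multiple} of $y$ if there is $\lambda\ge0$ with $\Phi(z)=\lambda\Phi(y)$ for all $\Phi\in\KK'$. A \emph{zero set} is the set of zeros of a nonnegative member of $\KK'$; each $Q^S$ is an example. Zero sets contain $x$ and are closed under terms and under $L$. If $\Phi\in\KK'$ is nonnegative on a zero set, then its zeros there form a zero set.

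\begin{lemma}\label{lem:atom}
Let $S$ be minimal among the supports of points with $F<0$. There is a clean $y$ with $S(y)=S$ and $F(y)<0$ such that:
\begin{enumerate}\itemsep0pt
\item[(A)] for each $v\in S$ there is $\psi\in\KK'$, depending only on coordinate $v$, for which $F+\psi\ge0$ on $Q^S$, with equality at $y$ and only at multiples of $y$;
\item[(B)] some zero set contains $y$ and consists of multiples of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{ray} is a zero set that is minimal subject to meeting $\{F<0\}$. Let $Z$ be a ray, and let $\lambda>0$ be least with $F+\lambda M\ge0$ on $Z$. By minimality, $F=-\lambda M$ on $Z$. For $\Phi\in\KK'$, let $\alpha$ be greatest with $\Phi\ge\alpha M$ on $Z$. On $Z$, the function $\Phi-\alpha M$ agrees with a member of $\KK'$, because $-M=F/\lambda$ there. It vanishes at a point with $M>0$, and hence on all of $Z$.

Call a point that maximizes $M$ on a ray a \emph{peak}. Every point of the ray is a multiple of the peak, with factor at most $1$. A peak minimizes $F$ on its ray, so each sample of $L$ sends it to a clean peak of that ray. Among the peaks in $Q^S$, choose one with least $F$. We may take it to be clean; call it $y$, and call its ray $Z$. Then $S(y)=S$, and (B) holds.

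Fix $v\in S$. Minimizing a function that defines $Z$ over the fibres of coordinate $v$ gives $\varphi\in\KK'$, $\varphi\ge0$, which vanishes exactly when $z_v\in\pr_vZ$. Consider the zero set $Q^S\cap\{\varphi=0\}$. Let $\lambda$ be least with $F+\lambda u_v\ge0$ on it. Such a $\lambda$ exists because $S$ is minimal. The zeros of $F+\lambda u_v$ in this set contain a ray $Z'$. Let $y'$ be a peak of $Z'$, and let $\varphi'$ be the corresponding function.

We have $y'_v=z_v$ for some $z\in Z$. This $z$ is a multiple of $y$ with factor in $(0,1]$, so $u_v(y'_v)\le u_v(y_v)$. Also $\varphi'(z)=0$, so $\varphi'(y)=0$, which gives the reverse inequality. Therefore
\[
F(y)\le F(y')=-\lambda u_v(y_v)\le F(y).
\]
Take $\psi=\lambda u_v+C\varphi$ with $C$ large. Then $F+\psi\ge0$ on $Q^S$, with equality at $y$. Every point $z$ of equality has $F(z)=-\lambda u_v(z_v)$, and so is a multiple of $y$ by \eqref{eq:generic}.
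\end{proof}

Choose one such $y$ for each minimal $S$. For a family of points, let $\tau$ be the least size of a set of coordinates that meets all their supports. Our family has $\tau>k_2$. We next construct the substitute for the lattice operations: $\vee$ plays the part of the join, and $\delta$ collects what is left over.

\begin{lemma}\label{lem:join}
There is a family $\YY$ of points as in Lemma~\ref{lem:atom}, with distinct supports and with $\tau(\YY)>k_2/C$ for a bounded $C$. There are also a set $\Pi\ni x$ of clean points, a random coordinatewise binary operation $\vee$ on clean points, and a finite measure $\delta$ on such operations, such that:
\begin{enumerate}\itemsep0pt
\item[1.] $\Ex\Phi(z\vee y)+\Phi(\delta(z,y))\le\Phi(z)+\Phi(y)$ for all clean $z,y$ and all $\Phi\in\KK'$;
\item[2.] surely $z\vee y\in\Pi$;
\item[3.] if $z\in\Pi$, then the measure $\delta(z,y)$ is supported on clean points of $Q^{S(y)}$;
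\item[4.] surely $x\vee y=y\vee x=y$ for $y\in\YY\cup\{x\}$;
\item[5.] the maps $z\mapsto z\vee y$ have boundedly many one-coordinate transition matrices in total.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A symmetric inequality.} Let $\Psi$ be real-valued and convex on the algebra of terms $f(z_0,z_1,z_2)$. For terms $s,t$ in the variables $z_0,z$, put
\[
\varphi(s,t)=\min\{\Psi(f):f(z_0,z,z_0)=s,\ f(z_0,z_0,z)=t\}.
\]
Lemma~\ref{lem:loop}, for the walk $z_0,z,z_0$, gives $f$ with $f(z_0,z,z_0)=f(z_0,z_0,z)$ and $2\Psi(f)\le\Psi(z_1)+\Psi(z_2)$. By minimax, one random $f$ of this kind works for all $\Psi$.

Let $\rho$ be twice the law of $g(z,y)=Lf(x,z,y)$, and write $\hat g(z)=g(z,x)=g(x,z)$. Then
\begin{equation}\label{eq:rho}
\textstyle\sum_g\rho(g)\,\Phi(g(z,y))\le\Phi(z)+\Phi(y)\qquad(\Phi\in\KK').
\end{equation}

\emph{Labels.} The maps $\hat g$ generate a monoid $\mathcal T$ acting on clean points and fixing $x$. It is bounded, because the action on a coordinate depends only on its sort. Let $o$ denote the constant map with value $x$. Put $\beta(s)=\sum_{z\text{ clean}}M(sz)$, which is positive unless $s=o$.

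Define a Markov chain on $\mathcal T\setminus\{o\}$. From the \emph{label} $s$, choose $g$ with probability $\rho(g)\beta(\hat gs)/\beta(s)$ and move to $\hat gs$. By \eqref{eq:rho}, these probabilities sum to at most $1$. With the remaining probability the chain is killed.

For each chosen $y$, every $sy$ lies in the zero set of (B). There $F$ is a negative multiple of $M$. Applying \eqref{eq:rho} to both functions shows that $M(sy)/\beta(s)$ is a martingale, with value $0$ after killing. It starts at a positive value when $s=\mathrm{id}$. So $sy\ne x$ for some label $s$ in a closed irreducible class without killing.

Since $\tau$ is subadditive, one such label $s_0$ serves a subfamily with $\tau>k_2/|\mathcal T|$. Let $\YY$ consist of the points $s_0y$ for this subfamily. They are positive multiples of the original points, and they retain (A) and (B). Normalize $\beta(s_0)=1$, and put
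\[
\Pi=\{z\text{ clean}:ez=x\text{ for every }e\in\mathcal T\text{ with }es_0=o\}.
\]

\emph{The operation.} Run the chain from $s_0$, with successive choices $g_1,g_2,\dots$. Record both the label and the binary operation $h=\hat g_n\cdots\hat g_2\,g_1$. From $n=1$ onward, the pairs $(s,h)$ form a finite Markov chain. Stop when the pair lies in a closed irreducible class and $s=s_0$. Let $\vee$ be the final $h$.

At a step taken from label $s$, the choices $g$ with $\hat gs=o$ have probability zero. Put the operations that they would have produced into $\delta$, with weight $\rho(g)/\beta(s)$, and take the expectation over the run. The expected number of steps is finite, so $\delta$ is finite. Summing \eqref{eq:rho}, divided by $\beta(s)$, over the steps gives~1.

For fixed $z,y$, the function $M(h(z,y))/\beta(s)$ is superharmonic on pairs. It is therefore harmonic on a closed irreducible class. In such a class, $\hat gs=o$ thus forces $\hat gh(z,y)=x$. Given $e$ with $es_0=o$, write $e$ as a product of maps $\hat g$, and apply this at the first factor that makes the label $o$. This gives~2.

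Each operation $h$ in the support of $\delta$ satisfies $h(z,x)=ez$ for some $e$ with $es_0=o$. So $h(z,x)=x$ for $z\in\Pi$. Operations act coordinatewise, and $y$ agrees with $x$ outside $S(y)$, so 3 follows. Similarly, $z\vee x=x\vee z=ez$ for some $e$ with $es_0=s_0$, which gives~4. Finally, a transition matrix in 5 depends only on the sort of the coordinate $v$ and on $y_v$.
\end{proof}

One addition can increase $F$. The next lemma shows that any increase is paid for by a change in one-coordinate marginals.

\begin{lemma}\label{lem:potential}
Let $J$ meet the support of every member of $\YY_0\subseteq\YY$. There are functions $h_v$, for $v\in J$, such that $G(z)=F(z)+\sum_{v\in J}h_v(z_v)$ satisfies
\[
\Ex G(z\vee y)\le G(z)\qquad(z\in\Pi,\ y\in\YY_0\cup\{x\}).
\]
\end{lemma}

\begin{proof}
A \emph{flow} is a distribution $\pi$ of pairs $(z,y)\in\Pi\times(\YY_0\cup\{x\})$ under which $z\vee y$ has the same law as $z$. A \emph{local flow} at $v$ is defined in the same way for pairs $(a,y)$ with $a\in\pr_v\Pi$.

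Every local flow is the projection of a flow. Indeed, consider the distributions on $\Pi$ with the required marginal at $v$. They form a nonempty compact convex set. This set is preserved by drawing $y$ conditionally on $z_v$ and passing to $z\vee y$, so it contains a fixed point.

For a flow $\pi$ and $y\in\YY_0$, put
\[
b_y(\Phi)=\textstyle\sum_z\pi(z,y)\bigl(\Phi(y)-\Phi(\delta(z,y))\bigr).
\]
Parts 1 and 3 of Lemma~\ref{lem:join} give $\sum_yb_y(\Phi)\ge0$ for $\Phi\in\KK'$. We claim that every $b_y$ vanishes on $\KK'$, and prove this by induction on $|\YY_0|$.

Suppose $\YY_0=\{y\}$. A function defining the zero set in (B) shows that the measures $\delta(z,y)$ involved are supported on multiples of $y$. Hence $b_y(\Phi)=\alpha\Phi(y)$ for a constant $\alpha$. Taking $\Phi=M$ and $\Phi=F$ gives $\alpha=0$.

Otherwise, fix $y$ and choose another $y'\in\YY_0$. Distinct minimal supports are incomparable, so there is $w\in S(y)\setminus S(y')$. At $w$, the point $y'$ acts as $x$ does. The projection of $\pi$ to $w$ is therefore a local flow for $\YY_0\setminus\{y'\}$. Lift it to a flow and apply induction. We get $b_y(\psi)=0$ for the function $\psi$ given by (A) at $w$. Hence $b_y(F)=b_y(F+\psi)\le0$.

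This holds for every $y$, and the sum is nonnegative, so each $b_y(F)$ is zero. By the equality case of (A), the measures $\delta(z,y)$ involved are again supported on multiples of $y$. Since $F(y)\ne0$, it follows that $b_y=0$. This proves the claim.

For each $y\in\YY_0$, choose $v(y)\in J\cap S(y)$, and let $\psi_y$ be given by (A) at $v(y)$. Put
\[
\ell_v(z_v,y)=\psi_y(\delta(z,y))-\psi_y(y)\quad\text{if }v=v(y),
\]
and put $\ell_v(z_v,y)=0$ otherwise, including when $y=x$. By Lemma~\ref{lem:join} and (A),
\[
\Ex F(z\vee y)-F(z)\le\textstyle\sum_{v\in J}\ell_v(z_v,y).
\]
By the claim, $\ell_v$ has mean zero under every local flow at $v$. Farkas' lemma then gives $h_v$ with $\ell_v(a,y)+\Ex h_v(a\vee y_v)\le h_v(a)$ for all $a$ and $y$. Sum these inequalities over $v\in J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pin}]
We construct a random cube forbidden by Lemma~\ref{lem:cube}, in one of two ways. In both, the width will be bounded independently of the flatness. Let $k$ be the flatness that Lemma~\ref{lem:cube} requires for the larger of the two widths.

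Call $y,y'\in\YY$ \emph{adjacent} if $y_v=y'_v\ne x_v$ for some $v$. In particular, each point is adjacent to itself. Put $n=k|A|+1$, $b_n=0$, and $b_i=2b_{i+1}+k$. Choose the bounded number $k_2$ so that $\tau(\YY)>b_0$.

Start with $\YY^0=\YY$. Suppose that, for some $y^{i+1}\in\YY^i$, the members of $\YY^i$ not adjacent to it form a family with $\tau>b_{i+1}$. Then call that family $\YY^{i+1}$ and continue.

\emph{Case 1: the process makes $n$ steps.} The points $y^1,\dots,y^n$ are pairwise nonadjacent, so each coordinate lies in fewer than $|A|$ of their supports. Choose $i\in[n]$ uniformly at random. Put $\chi(T)=y^i$ if $i\in T$, and $\chi(T)=x$ otherwise.

Any $k$ coordinates miss one of the supports, so $\chi$ is $k$-flat. The law of $\chi(T)_v$ is determined by $x_v$ and the set $\{y^i_v:i\in T\}$, so the width is at most $|A|2^{|A|}$. Finally, $\Ex F(\chi(T))<0$ for $T\ne\emptyset$.

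\emph{Case 2: the process stops at $\YY^i$ with $i<n$.} Let $y,y'\in\YY^i$ and $|J|\le k$. Since $\tau(\YY^i)>2b_{i+1}+k$, some member of $\YY^i$ is adjacent to both $y$ and $y'$ and has support disjoint from $J$. Let \emph{block $J$} consist of the members of $\YY^i$ whose supports miss $J$. It is nonempty and connected, and it contains a neighbour of every member of $\YY^i$. Order it so that each point after the first is adjacent to an earlier one.

Build $\chi$ as in the proof of Lemma~\ref{lem:soft}. The directions are the sets $J$ with $|J|\le k$, the steps of block $J$ are the maps $z\mapsto z\vee y$, and $P_0$ is $z\mapsto z\vee x$. This cube is $k$-flat. By Lemmas~\ref{lem:word} and~\ref{lem:join}, its width is bounded independently of $k$.

Fix $T\ne\emptyset$, and list the points of its blocks in order as $y^1,\dots,y^N$. Each point after the first is adjacent to an earlier one. Let $W_j$ be the successive limit words, and let $\mu_j$ be the law of $W_jx$. Then $\chi(T)$ has law $\mu_N$.

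The law $\mu_1$ is supported on clean multiples of $y^1$, by (B). It is invariant under $W_0P_1W_0$, which sends $x$ to $y^1$. So it is not concentrated at $x$, and $F(\mu_1)<0$.

For $j>1$, let
\[
J_j=\bigl\{v:y^j_v\in\{x_v,y^1_v,\dots,y^{j-1}_v\}\bigr\}.
\]
This set meets $S(y^j)$, by adjacency. It meets the support of every earlier point different from $y^j$, because the supports are incomparable. Take $G$ from Lemma~\ref{lem:potential} for $J_j$ and $\{y^1,\dots,y^j\}$. Since $W_j=W_jW_{j-1}$, we have $G(\mu_j)\le G(\mu_{j-1})$. By Lemma~\ref{lem:word}, the laws $\mu_j$ and $\mu_{j-1}$ have the same marginal at every coordinate of $J_j$. The terms $h_v$ cancel, and $F(\mu_j)\le F(\mu_{j-1})$. Hence $\Ex F(\chi(T))<0$.

Both cases contradict Lemma~\ref{lem:cube}. So $x$ minimizes $F$ on $R_{I\cup J}$ for some $J$ with $|J|\le k_2$. This completes the induction, and with it the proofs of Theorems~\ref{thm:main} and~\ref{thm:cong}.
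\end{proof}

Two questions remain open. We do not know whether the number of pins can be made linear in $d$ for each fixed domain. Nor have we shown that conditions (i) and (ii) are decidable, since tameness involves comparing polynomials in logarithms of rational numbers.

\end{document}
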